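\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newenvironment{proofOf}[1]{\par\medskip\noindent\textit{Proof of #1.}\quad\ignorespaces}{\hfill$\blacksquare$\par}

\begin{document}

\title{A One-Step Proof of Convergence to Empirical Evidence Equilibria under Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who fit simple models to their observations, and then act on those models, change the observations that they will fit next. An Empirical Evidence Equilibrium (EEE) is a rest point of this feedback. Hamed, Marden, and Shamma proved that greedy Q-value iteration converges to an EEE with positive margins when actions have a sufficiently weak effect on the state dynamics. We give a short, self-contained proof of their theorem. One identity compares two Q-updates directly, with no estimate on the agents' models. In a norm weighted by the margins, it shows that every iteration reduces the distance to the equilibrium by a fixed factor. The proof covers the whole coupling range of the original argument and allows arbitrary initial Q-values. The same identity gives the contraction theorem for softmax policies.
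\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a large multi-agent system, a participant rarely knows how its observations are produced. It may instead summarize them in a small model and plan as though the model were exact. Dudebout and Shamma \cite{DS} formalized the resulting steady state as the Empirical Evidence Equilibrium (EEE), in which strategies are optimal for the models and the models match the signal statistics that the strategies generate.

Hamed, Marden, and Shamma \cite{HMS} showed that such an equilibrium can be learned. Their main result, \cite[Theorem 3.4]{HMS}, states that greedy Q-value iteration converges to an EEE with positive margins if the game is coupled weakly enough. Their proof, the only one we know of, has three parts. The first bounds the change in each agent's model by estimating the numerator and denominator of a conditional probability. The second bounds the iterates by induction and propagates the model errors along two sequences of Q-values. The third proceeds in two phases: the iterates enter a neighborhood of the equilibrium, after which the policy is constant and the usual Bellman contraction applies.

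Feedback between a policy and its own stationary distribution has also been studied in reinforcement learning. Singh, Jaakkola, and Jordan \cite{SJJ} described Q-learning under partial observation through stationary conditional averages over hidden states. Perkins and Precup \cite{PP} proved convergence of approximate policy iteration when the policy is Lipschitz in the Q-values with a small constant. The analyses of SARSA in \cite{MMR,ZXL} use a similar hypothesis, together with the fact that the mean temporal-difference error vanishes at the fixed point. A related contraction argument for mean-field games appears in \cite{AKS}. Greedy policies are discontinuous, and the standard tool for handling them is the action gap \cite{Far}, recently applied to fitted Q-iteration with policy-dependent weights in \cite{LK}.

The present work uses these ideas to replace the three parts of the original proof by an estimate on a single iteration. Two observations make this possible. First, the Q-update is a conditional average. Once the averaged quantity is centered at its equilibrium value, the error caused by a change of strategy is a single sum against the difference of two stationary distributions. Neither the models nor the size of the iterates need to be estimated. Second, a Lipschitz bound on the policy is needed only between the current iterate and the equilibrium. Despite its discontinuities, the greedy rule satisfies this bound globally, with constant one, when Q-values are measured in units of half the margin. The error therefore contracts from the first iteration, and there are no phases to distinguish.

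\section{The Stochastic Game Framework}

The setting is that of \cite{DS,HMS}, and all state, signal, and action sets are finite. The environment has a state $w\in\mathcal W$. Each agent $i$ in a finite set $\mathcal I$ has a memory $z_i\in\mathcal Z_i$ and a local state $x_i\in\mathcal X_i$. We write $y_i=(z_i,x_i)$ and denote the joint state by $\psi=(w,y)$.

Under a joint strategy $\sigma$, the signals $s_i\in\mathcal S_i$ and actions $a_i\in\mathcal A_i$ are drawn independently given $\psi$, according to
\[
s_i\sim M_i(w),\qquad a_i\sim\sigma_i(y_i).
\]
Given the signals and actions, the components of the next state are generated independently by
\[
w^+\sim\Phi(w,a),\qquad x_i^+\sim\varphi_i(x_i,s_i,a_i),\qquad z_i^+=l_i(z_i,s_i).
\]
Let $T_\sigma$ be the resulting transition matrix on joint states.

\begin{assumption}\label{as:erg}
For every $\sigma$, the chain $T_\sigma$ is ergodic, with unique stationary distribution $\pi_\sigma$.
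\end{assumption}

Agent $i$ does not see $w$ and presumes that its signal is drawn from a model $\mu_i(y_i)$. The model \emph{consistent} with $\sigma$ is the long-run distribution of $s_i$ given $y_i$, namely
\begin{equation}\label{eq:model}
\mu_i^\sigma(y_i)=\mathbb E_{\pi_\sigma}\big[M_i(w)\mid y_i\big].
\end{equation}
The conditioning events have positive probability under Assumption~\ref{as:reg} below.

The agent has a stage reward $g_i$ with $|g_i|\le G_i$ and a discount factor $\delta_i\in[0,1)$. For a profile $Q=(Q_i)_{i\in\mathcal I}$ of Q-value functions, its Bellman target is
\[
h_i^Q(y_i,a_i,s_i)=g_i(x_i,a_i,s_i)+\delta_i\,\mathbb E_{x_i^+\sim\varphi_i(x_i,s_i,a_i)}\Big[\max_{a_i'}Q_i\big(l_i(z_i,s_i),x_i^+,a_i'\big)\Big].
\]

\begin{definition}
A pair $(\sigma,\mu)$ is an \textbf{EEE} when two conditions are met for each agent $i$.

\noindent\textbf{Optimality:} At every $y_i$, the strategy $\sigma_i$ selects a maximizer of $Q_i(y_i,\cdot)$, where $Q_i$ solves the Bellman equation
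\[
Q_i(y_i,a_i)=\sum_{s_i}\mu_i(y_i)[s_i]\,h_i^Q(y_i,a_i,s_i).
\]

\noindent\textbf{Consistency:} $\mu_i=\mu_i^\sigma$.
\end{definition}

\begin{definition}\label{def:weak}
The game is \textbf{weakly coupled} with value $\lambda=\varepsilon_\Phi+|\mathcal I|\varepsilon_\varphi$ if some kernels $\Phi_U$ and $\varphi_{U,i}$, not depending on the actions, satisfy
\[
\|\Phi(w,a)-\Phi_U(w)\|_1\le\varepsilon_\Phi,\qquad
\|\varphi_i(x_i,s_i,a_i)-\varphi_{U,i}(x_i,s_i)\|_1\le\varepsilon_\varphi
\]
for all agents and all values of the arguments.
\end{definition}

\section{Q-Value Iteration Dynamics}

For a joint strategy $\sigma$, let $F_\sigma$ be the Bellman operator of its consistent model:
\begin{equation}\label{eq:F}
(F_\sigma Q)_i(y_i,a_i)=\sum_{s_i}\mu_i^\sigma(y_i)[s_i]\,h_i^Q(y_i,a_i,s_i).
\end{equation}
Starting from $Q^{(0)}$, the dynamics of \cite{HMS} repeat three steps.

\smallskip
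\noindent 1) \textbf{Greedy policy update:} $\sigma_i^{(t)}(y_i)\in\arg\max_{a_i}Q_i^{(t)}(y_i,a_i)$, with ties broken arbitrarily.

\noindent 2) \textbf{Consistent model update:} $\mu^{(t)}=\mu^{\sigma^{(t)}}$.

\noindent 3) \textbf{Q-update:} $Q^{(t+1)}=F_{\sigma^{(t)}}Q^{(t)}$.
\smallskip

\begin{definition}
Let $\sigma(y)=\bigotimes_i\sigma_i(y_i)$ be the distribution of the joint action. The distance between two joint strategies is
\[
d(\sigma,\bar\sigma)=\max_y\tfrac12\|\sigma(y)-\bar\sigma(y)\|_1\in[0,1].
\]
\end{definition}

The following hypothesis is \cite[Assumption 3.2]{HMS}. Here $\|\cdot\|_{r,\infty}$ is the largest $\ell^1$ norm of a row.

\begin{assumption}\label{as:reg}
There are constants $\kappa>0$ and $m_i>0$ with the following properties, for all $\sigma$ and $\bar\sigma$.

\noindent\textbf{Meyer sensitivity:} $\|\pi_\sigma-\pi_{\bar\sigma}\|_\infty\le\kappa\|T_\sigma-T_{\bar\sigma}\|_{r,\infty}$.

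\noindent\textbf{Minimal mass:} $\pi_\sigma(y_i)\ge m_i$ for all $i$ and $y_i$.
\end{assumption}

Let $n_i=|\mathcal W|\prod_{j\ne i}|\mathcal Z_j||\mathcal X_j|$ be the number of joint states with a given $y_i$, and set
\[
H_i=\frac{G_i}{1-\delta_i},\qquad
K_i=\frac{4\kappa n_iH_i}{m_i},\qquad
\mathcal Q=\{Q:\ \|Q_i\|_\infty\le H_i\text{ for all }i\}.
\]
Since $\|(F_\sigma Q)_i\|_\infty\le G_i+\delta_i\|Q_i\|_\infty$, each $F_\sigma$ maps $\mathcal Q$ into itself, and any fixed point of $F_\sigma$ lies in $\mathcal Q$.

\begin{proposition}\label{prop:step}
Consider a weakly coupled game with value $\lambda$ that satisfies Assumptions~\ref{as:erg} and~\ref{as:reg}. For all strategies $\sigma,\bar\sigma$, every $Q$, every $\bar Q\in\mathcal Q$, and every agent $i$,
\[
\|(F_\sigma Q)_i-(F_{\bar\sigma}\bar Q)_i\|_\infty
\le\delta_i\|Q_i-\bar Q_i\|_\infty+K_i\lambda\,d(\sigma,\bar\sigma).
\]
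\end{proposition}

\begin{theorem}\label{thm:greedy}
Consider a weakly coupled game with value $\lambda$ that satisfies Assumptions~\ref{as:erg} and~\ref{as:reg}. Let $(\sigma^*,\mu^*)$ be an EEE with Q-values $Q^*$ and margins $\xi_i>0$, meaning that
\[
Q_i^*(y_i,\sigma_i^*(y_i))-Q_i^*(y_i,a_i)\ge\xi_i
\qquad\text{for all }i,\ y_i,\text{ and }a_i\ne\sigma_i^*(y_i).
\]
Suppose that $\lambda$ is small enough that
\begin{equation}\label{eq:small}
8\,\kappa n_iG_i\,\lambda<m_i(1-\delta_i)^2\xi_i\qquad\text{for all }i.
\end{equation}
Then, from any $Q^{(0)}$, the iterates $Q^{(t)}$ converge to $Q^*$, and $(\sigma^{(t)},\mu^{(t)})=(\sigma^*,\mu^*)$ for all large $t$. More precisely, in the norm $\|Q\|_\xi=\max_i2\|Q_i\|_\infty/\xi_i$, every $t\ge0$ satisfies
\begin{equation}\label{eq:rate}
\|Q^{(t+1)}-Q^*\|_\xi\le\rho\,\|Q^{(t)}-Q^*\|_\xi,
\qquad
\rho=\max_i\Big(\delta_i+\frac{2K_i\lambda}{\xi_i}\Big)<1.
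\end{equation}
\end{theorem}

Theorem~\ref{thm:greedy} contains \cite[Theorem 3.4]{HMS}, which is stated for $Q^{(0)}\in\mathcal Q$ and sufficiently small $\lambda$. The explicit range furnished by the estimates in \cite{HMS} is \eqref{eq:small} with the constant $8$ replaced by
\[
2(1+p_i^{\max})\,|\mathcal S_i|\sum_j|\mathcal A_j|,
\qquad p_i^{\max}=\max_{w,s_i}M_i(w)[s_i].
\]
As $p_i^{\max}|\mathcal S_i|\ge1$, this number is at least $8$, apart from the trivial case of one agent with one action. The shorter proof thus loses nothing in the admissible coupling.

Proposition~\ref{prop:step} also applies when the greedy step is replaced by the softmax rule with temperatures $\tau_i>0$, that is, $\sigma^{(t)}=\sigma^{Q^{(t)}}$ with
\[
\sigma_i^Q(y_i)[a_i]=\frac{\exp(Q_i(y_i,a_i)/\tau_i)}{\sum_{a_i'}\exp(Q_i(y_i,a_i')/\tau_i)}.
\]

\begin{definition}
A pair $(\sigma,\mu)$ is an \textbf{approximate EEE} if $\mu=\mu^\sigma$ and $\sigma=\sigma^Q$, where $Q$ solves the Bellman equations under $\mu$.
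\end{definition}

\begin{theorem}\label{thm:soft}
Under the hypotheses of Proposition~\ref{prop:step}, suppose that
\[
\rho_\tau=\max_i\Big(\delta_i+\frac{K_i\lambda}{2}\sum_j\frac1{\tau_j}\Big)<1.
\]
Then $Q\mapsto F_{\sigma^Q}Q$ is a contraction of $\mathcal Q$ with factor $\rho_\tau$ in the norm $\|Q\|_\infty=\max_i\|Q_i\|_\infty$. From any $Q^{(0)}$, in $\mathcal Q$ or not, the policies and models converge to an approximate EEE.
\end{theorem}

This recovers \cite[Theorem 3.6]{HMS}, whose contraction estimate is likewise derived for Q-values in $\mathcal Q$.

\section{Numerical Illustration}

Condition \eqref{eq:small} compares the coupling with the margin. The following game, which can be solved by hand, shows that such a comparison is necessary.

\begin{example}
There is one agent, with a single memory state, a single local state, actions $\{0,1\}$, and $\delta=1/2$. The environment state is $w\in\{-1,1\}$ and the signal is $s=w$. For $0<\lambda<1$ and $0\le\theta\le1$, let
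\[
\Phi(w,a)[1]=\frac{1+(2a-1)\lambda}{2},\qquad g(a,s)=a(s+\theta).
\]
Taking $\Phi_U$ uniform gives coupling value $\lambda$. Both rows of $T_\sigma$ equal $\pi_\sigma$ and are positive, so the assumptions hold with $\kappa=1/2$, $m=1$, $n=2$, and $G=2$. The two actions have the same continuation value, and hence
\[
Q^{(t+1)}(1)-Q^{(t+1)}(0)=
\begin{cases}
\theta+\lambda&\text{if }\sigma^{(t)}=1,\\
\theta-\lambda&\text{if }\sigma^{(t)}=0.
\end{cases}
\]
\textbf{EEE:} Action $1$ and its consistent model form an EEE with margin $\xi=\theta+\lambda$.
\end{example}

In this game \eqref{eq:small} reads $\lambda<\xi/64$. For instance, $\theta=1$ and $\lambda=0.01$ give $\rho\approx0.82$. If instead $\lambda>\xi/2$, then $\theta-\lambda<0$, and an iteration that begins with action $0$ never leaves it. For $\theta=0$ this happens at every $\lambda$. The threshold on the coupling must therefore depend on the margin, and the linear dependence in \eqref{eq:small} has the right order.

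\section{Conclusion}

We gave a direct proof of the convergence theorem of Hamed, Marden, and Shamma. Centering the Bellman target bounds the effect of a change of strategy on one Q-update, and weighting the norm by the margins turns that bound into a contraction toward the equilibrium. The greedy and softmax theorems then differ only in how the distance between strategies is bounded by the distance between Q-values. As in \cite{HMS}, the greedy theorem assumes an EEE with positive margins, and it does not address ties at equilibrium or strong coupling.

\section*{Appendix}

The proofs below invoke no result of \cite{HMS}. They share with that paper the subtraction of the uncoupled kernel, the observation that errors below half the margin preserve the greedy action, and a standard inequality for probability vectors:
\begin{equation}\label{eq:prod}
\Big\|\bigotimes_kp_k-\bigotimes_kq_k\Big\|_1\le\sum_k\|p_k-q_k\|_1.
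\end{equation}
To verify \eqref{eq:prod}, replace the factors one at a time. The $k$th replacement moves the product by exactly $\|p_k-q_k\|_1$.

\begin{proofOf}{Proposition~\ref{prop:step}}
Write $\pi=\pi_\sigma$, $\bar\pi=\pi_{\bar\sigma}$, and $d=d(\sigma,\bar\sigma)$.

\textbf{(1) Comparing the stationary distributions.}
Fix $\psi=(w,y)$. Let $P_a$ be the distribution of the next joint state under the joint action $a$, and let $P_U$ be its distribution under the uncoupled kernels. The signals have the same law in both cases. Given the signals, $z^+$ is the same fixed value in both cases and $(w^+,x^+)$ has a product law. By \eqref{eq:prod}, the two conditional laws are within $\varepsilon_\Phi+|\mathcal I|\varepsilon_\varphi=\lambda$ in $\ell^1$. Averaging over the signals gives $\|P_a-P_U\|_1\le\lambda$.

Since $\sigma(y)$ and $\bar\sigma(y)$ both sum to one, row $\psi$ of $T_\sigma-T_{\bar\sigma}$ equals
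$\sum_a\big(\sigma(y)[a]-\bar\sigma(y)[a]\big)(P_a-P_U)$.
Its $\ell^1$ norm is at most $2\lambda d$, so Assumption~\ref{as:reg} gives
\begin{equation}\label{eq:pi}
\|\pi-\bar\pi\|_\infty\le2\kappa\lambda d.
\end{equation}

\textbf{(2) Centering the target.}
Fix $i$, $y_i$, and $a_i$, and let $B$ be the set of the $n_i$ joint states in which agent $i$ is at $y_i$. For $\psi\in B$ with environment state $w$, put
\[
f(\psi)=\sum_{s_i}M_i(w)[s_i]\,h_i^Q(y_i,a_i,s_i),
\]
and define $\bar f$ in the same way from $\bar Q$. By \eqref{eq:model} and \eqref{eq:F}, the two entries to be compared are $\mathbb E_\pi[f\mid B]$ and $c=\mathbb E_{\bar\pi}[\bar f\mid B]$. The definition of $c$ says that $\sum_{\psi\in B}\bar\pi(\psi)(\bar f(\psi)-c)=0$. Therefore
\[
\mathbb E_\pi[f\mid B]-c
=\mathbb E_\pi[f-\bar f\mid B]
+\frac1{\pi(B)}\sum_{\psi\in B}\big(\pi(\psi)-\bar\pi(\psi)\big)\big(\bar f(\psi)-c\big).
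\]
The first term is at most $\delta_i\|Q_i-\bar Q_i\|_\infty$ in absolute value, because maxima and averages are nonexpansive in the sup-norm. In the second, $|\bar f|\le G_i+\delta_iH_i=H_i$, and so $|\bar f-c|\le2H_i$. By \eqref{eq:pi} and $\pi(B)\ge m_i$, its absolute value is at most $n_i\cdot2\kappa\lambda d\cdot2H_i/m_i=K_i\lambda d$.
\end{proofOf}

\begin{proofOf}{Theorem~\ref{thm:greedy}}
Let $e_t=\|Q^{(t)}-Q^*\|_\xi$. If $e_t<1$, then for each $i$ every entry of $Q_i^{(t)}$ differs from that of $Q_i^*$ by less than $\xi_i/2$, which forces $\sigma^{(t)}=\sigma^*$. If $e_t\ge1$, then $d(\sigma^{(t)},\sigma^*)\le1\le e_t$. In both cases,
\[
d(\sigma^{(t)},\sigma^*)\le e_t.
\]
The equilibrium conditions give $F_{\sigma^*}Q^*=Q^*$, and hence $Q^*\in\mathcal Q$. Proposition~\ref{prop:step} with $(\bar\sigma,\bar Q)=(\sigma^*,Q^*)$ yields
\[
\frac2{\xi_i}\|Q_i^{(t+1)}-Q_i^*\|_\infty\le\Big(\delta_i+\frac{2K_i\lambda}{\xi_i}\Big)e_t.
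\]
Maximizing over $i$ gives $e_{t+1}\le\rho e_t$, and $\rho<1$ is a restatement of \eqref{eq:small}. This proves \eqref{eq:rate}, so $e_t\to0$. Whenever $e_t<1$ we have $\sigma^{(t)}=\sigma^*$, and thus $\mu^{(t)}=\mu^*$.
\end{proofOf}

\begin{proofOf}{Theorem~\ref{thm:soft}}
We use the $\ell^1$ form of the familiar Lipschitz property of softmax (see \cite{GP} for the Euclidean form). For vectors $q$ and $v$, let $p_r$ be the softmax of $q+rv$ at temperature $\tau$. Differentiating in $r$ gives $\dot p_r[a]=p_r[a](v[a]-\mathbb E_{p_r}v)/\tau$. By the Cauchy--Schwarz inequality,
\[
\|\dot p_r\|_1\le\frac{\sqrt{\operatorname{Var}_{p_r}(v)}}{\tau}\le\frac{\|v\|_\infty}{\tau}.
\]
Integrating over $r\in[0,1]$ and applying \eqref{eq:prod}, we obtain
\begin{equation}\label{eq:soft}
d(\sigma^Q,\sigma^{\bar Q})\le\frac12\sum_j\frac1{\tau_j}\,\|Q-\bar Q\|_\infty.
\end{equation}
Proposition~\ref{prop:step} now shows that
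\[
\|F_{\sigma^Q}Q-F_{\sigma^{\bar Q}}\bar Q\|_\infty\le\rho_\tau\|Q-\bar Q\|_\infty
\qquad\text{for every $Q$ and every }\bar Q\in\mathcal Q.
\]
The update is thus a contraction of the closed set $\mathcal Q$ into itself, and by Banach's theorem it has a fixed point $Q^\circ\in\mathcal Q$. By definition, $\sigma^\circ=\sigma^{Q^\circ}$ and $\mu^{\sigma^\circ}$ form an approximate EEE. Taking $\bar Q=Q^\circ$ gives $Q^{(t)}\to Q^\circ$ from any starting point. The policies then converge to $\sigma^\circ$ by \eqref{eq:soft}, the stationary distributions converge by \eqref{eq:pi}, and the models converge to $\mu^{\sigma^\circ}$ by \eqref{eq:model} and minimal mass.
\end{proofOf}

\end{document}
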